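# Tensor block model: The exact tail exponent of clustering accuracy at small error levels

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy

Let $\mathcal Y\in\mathbb R^{d_1\times\cdots\times d_K}$, $K\ge2$, have independent entries with mean

$$\theta=\mathbb E[\mathcal Y]=f(\mathcal C\times_1\boldsymbol M_1\times_2\cdots\times_K\boldsymbol M_K).$$

The core $\mathcal C$ and the membership matrices $\boldsymbol M_l\in\{0,1\}^{d_l\times R_l}$, $R_l\ge2$, are unknown. Write $\mu=f(\mathcal C)$, $N=\prod_l d_l$ and $d_+=\sum_l d_l$. Throughout, every cluster has proportion at least $\tau$, and any two slices of $\mu$ along the same mode differ by at least $\sqrt\delta$ in some entry.

Let $D_{ar}$ be the fraction of mode-$k$ indices with true label $a$ and estimated label $r$. We use two losses,

$$MCR_k=\max_{r,\,a\ne a'}\min\{D_{ar},D_{a'r}\},\qquad \ell_k=\min_{\text{permutations }\pi}\ \sum_a\sum_{r\ne\pi(a)}D_{ar}.$$

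The second is the misclassified fraction, and $MCR_k\le\ell_k$. Extending Wang and Zeng [2], Hu [1] gives the bound

$$\mathbb P(MCR_k\ge\epsilon)\le2^{1+d_+}\exp\Big(-\frac{C\epsilon^2\tau^{3K-2}\delta^2N}{\sigma^2a_2^2\|\mathcal C\|_{\max}^2}\Big)\tag{1}$$

for the MLE in a $\sigma$-sub-Gaussian exponential family with variances between $a_1>0$ and $a_2$. We determine the best possible exponent for $\ell_k$, at every sufficiently small $\epsilon$, in three noise classes.

* **(SG)** The entries are $\sigma$-sub-Gaussian. Put $J=\delta/(8\sigma^2)$.
* **(BV)** The entries have variance at most $\sigma^2$. Put $J=\frac12\log\big(1+\delta/(4\sigma^2)\big)$.
* **(EF)** The entries come from a known nondegenerate natural exponential family with parameter space $\mathbb R$. Their means lie in a known compact interval $U$ of the mean domain. Let $J$ be the least Chernoff information between members with means $u$ and $u+\sqrt\delta$ in $U$.

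In (SG) and (BV) the core is unbounded, and the noise law is unknown and may differ from entry to entry.

**Theorem 1.1.** *In each class there are constants $\epsilon_0,C>0$ and an estimator such that, for all $\epsilon\in[1/d_k,\epsilon_0]$,*

$$\mathbb P(MCR_k\ge\epsilon)\le\mathbb P(\ell_k\ge\epsilon)\le\exp\Big\{-\Big(1-\frac C{d_k}\Big)\epsilon\tau^{K-1}NJ+C\epsilon d_+\log\frac e\epsilon\Big\}.\tag{2}$$

*The constants depend on $K$ and $\tau$. In (BV) they also depend on an upper bound for $\delta/\sigma^2$, and in (EF) on the family, $U$ and $\delta$. The estimator uses $(R_l)$, $\tau$, $\delta$ and the noise class, but not $\epsilon$.*

**Theorem 1.2.** *Fix $(R_l)$ and the quantities on which those constants depend, with $\tau<1/\max_lR_l$. In (EF), assume $R_1=\dots=R_K$. There is $\epsilon_1>0$ such that*

$$-\log\ \inf_{\hat{\boldsymbol M}_k}\ \sup\ \mathbb P(\ell_k\ge\epsilon)=(1+o(1))\,\epsilon\tau^{K-1}NJ\tag{3}$$

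*whenever $\min_ld_l\to\infty$, $\epsilon\le\epsilon_1$, $NJ/(d_+\log(e/\epsilon))\to\infty$, and $\epsilon d_k$ is a positive integer or tends to infinity. The supremum is over the class. In particular, (3) holds when $\delta$, $\sigma$ and $\epsilon\in(0,\epsilon_1]$ are fixed.*

The lower bound holds even if the core and all other modes are revealed. So at a fixed small $\epsilon$, estimating them costs nothing in the exponent. The Gaussian MLE does not have this property: with $R_k=2$, its exponent is at most $1-\epsilon$ times the optimum (Section 2.1). Section 2.3 gives a cruder, fully explicit bound for every $\epsilon$. Our estimators use exhaustive search, and we make no claim about running time.

**Earlier work.** Han et al. [3] and Zhou and Chen [4] prove exact recovery in sub-Gaussian tensor block models. Taking $\epsilon=1/d_k$ in (2) gives exact recovery under a variance bound alone once $NJ\ge Cd_+\log d_k$.

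For graphs, bipartite graphs and mixtures, the expected or typical misclassified fraction is known with its sharp Chernoff exponent [5–9]. That exponent is the cost of one wrong label. Markov's inequality turns it into a tail bound with the same exponent, whereas (2) gives the cost of $\epsilon d_k$ wrong labels. Minimax tail probabilities are studied in [10, 11], and [11] treats exact recovery in a Gaussian block model. I know of no earlier result that identifies the exponent at fixed $\epsilon$ with unknown block parameters.

Several ingredients are borrowed. Fitting and then refining follows [6], and fixing most labels in the lower bound follows [5]. The preliminary fit is a Birgé T-estimator [12]. The score function is in the style of Catoni [13], and the extremal two-point laws for (BV) appear in Nishiyama [14]. The new step is the threshold rule (5), which cancels the first-order effect of the error in the core.

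*Proof of Theorem 1.1.* We treat (SG) and (BV) here and (EF) in Section 2.2. Take $k=1$ and $\sigma=1$. A *row* is a mode-1 slice, and $z_i$ is the label of row $i$. A *column* is a multi-index $v=(i_2,\dots,i_K)$, and $z(v)$ is its block of labels. Set

$$d=d_1,\quad n=N/d,\quad\Delta=\sqrt\delta,\quad h=\Delta/2,\quad m=\epsilon d,\quad I=\tau^{K-1}nJ,$$

$$\rho=\epsilon d_+\log(e/\epsilon)+\epsilon NJ/d\ \ge\ \log(ed).$$

We must show that $\mathbb P(\ell_1\ge\epsilon)\le e^{-mI+C\rho}$. We may assume $NJ\ge C_*d_+\log(e/\epsilon)$ for a large constant $C_*$, since otherwise the claim is trivial.

Let $j(x)=x^2/2$ in (SG) and $j(x)=\frac12\log(1+x^2)$ in (BV), so that $J=j(h)$. We freely use

$$j(x+y)\le2j(x)+2j(y),\qquad j(\lambda x)\le\lambda^2j(x)\ \ (\lambda\ge1),\qquad j'(x)^2\le2j(x)\le x^2,$$

and $j(x)\asymp x^2$, $j'(x)\asymp x$ on $[0,2\Delta]$. The odd nondecreasing functions $\psi_h$ are defined in Lemma 1.

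Let $W\subset[d]$ omit at most $\tau d/2$ rows. A *fit* $\phi$ on $W$ consists of labels for $W$ and for the other modes, with cluster sizes at least $\tau d_l/2$, and a core $\mu^\phi$ with entries in $N^{-1/2}\mathbb Z$. It has mean tensor $\theta^\phi$ and error

$$H_W(\phi)=\sum_{i\in W}\sum_vj(\theta^\phi_{iv}-\theta_{iv}).$$

Lemma 3 constructs a fit $\hat\phi_W$ from the rows in $W$ alone.

**1. Short lists.** Compute $\hat\phi_{[d]}$, with labels $\tilde z$ and core $\tilde\mu$. Call two row labels $a,b$ *tight* if the vector $(\tilde\mu_{b\beta}-\tilde\mu_{a\beta})_\beta$ is within $\Delta/4$, in maximum norm, of $\pm\Delta$ times a coordinate vector. No three labels are pairwise tight: their cyclic differences sum to zero, while three signed coordinate vectors sum to a nonzero integer vector.

Write $\tilde\mu_{b\beta}-\tilde\mu_{a\beta}=2s_\beta h_\beta$ with $s_\beta=\pm1$ and $h_\beta\ge0$. Define

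$$S_i(a,b)=\sum_\beta\sum_{v:\tilde z(v)=\beta}\psi_{h_\beta}\Big(s_\beta\Big(\mathcal Y_{iv}-\frac{\tilde\mu_{a\beta}+\tilde\mu_{b\beta}}2\Big)\Big)=-S_i(b,a).\tag{4}$$

The list $L_i$ contains $a$ if $S_i(a,b)<I/4$ for all $b$ tight with $a$, and $S_i(a,b)<0$ for all other $b\ne a$. Any two members of $L_i$ are tight, so $|L_i|\le2$. Let $A=\{i:|L_i|=2\}$. A row outside $A$ receives its listed label, or label 1 if its list is empty.

**2. Borderline rows.** If $|A|>\tau d/2$, label $A$ arbitrarily. Otherwise compute the refit $\hat\phi_{A^c}$, with labels $\bar z$ and core $\bar\mu$. Permute its labels in each mode to agree best with the first fit.

Consider a tight pair with distinguished block $\beta$, ordered so that $\tilde\mu_{a\beta}<\tilde\mu_{b\beta}$. Let $A_{ab}=\{i:L_i=\{a,b\}\}$ and $p=|A_{ab}|$. With a constant $\Lambda\ge1$ chosen below, put

$$V_i(t)=\sum_{v:\bar z(v)=\beta}\psi_h(\mathcal Y_{iv}-t),\qquad \bar t=\frac{\bar\mu_{a\beta}+\bar\mu_{b\beta}}2,\qquad t_q=\bar t+\Lambda\Delta\,\frac{2q-p}d.\tag{5}$$

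Take the least $q\in\{0,\dots,p\}$ for which at most $q$ rows of $A_{ab}$ have $V_i(t_q)>0$. If $q\ge1$, at least $q$ rows have $V_i(t_{q-1})>0$. Since $V_i$ is nonincreasing, we can send exactly $q$ rows to $b$ and the rest to $a$ so that

$$V_i(t_{q-1})>0\ \text{ for rows sent to }b,\qquad V_i(t_q)\le0\ \text{ for rows sent to }a.\tag{6}$$

This completes the estimator.

**3. Reduction to a fixed configuration.** By Lemma 3, outside an event of probability $e^{C\rho-mI}$, the first fit is one of at most $e^{C\rho}$ fits with $H_{[d]}\le64\epsilon NJ$. Fix such a fit, compute all lists from it, and name the true clusters to match it as in Lemma 2. The lists are now independent across rows.

Let $F=\{i:z_i\notin L_i\}$. Lemma 4 gives a constant $\kappa\in(0,1/20]$ such that

$$\mathbb P(i\in F)\le R_1e^{-(1+3\kappa)I},\qquad\mathbb P(i\in A\setminus F)\le R_1e^{-I/2}.\tag{7}$$

A union bound over sets of $\lceil2m\rceil$ rows gives $\mathbb P(|A\cup F|>2m)\le e^{C\rho-mI}$.

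A *configuration* specifies $A$, $F$, and the lists and final labels on $A$. There are at most $e^{C\rho}$ configurations with $|A\cup F|\le2m$. Fix one; it determines every $p$ and $q$. Split $A\setminus F$ into the wrongly labelled rows $A^-$ and the correctly labelled rows $A^+$. Every error lies in $A^-\cup F$, so we need only consider configurations with

$$|A^-|+|F|\ge m.\tag{8}$$

For the fixed set $A$, write $\bar H=H_{A^c}(\hat\phi_{A^c})=xNJ$. Lemma 3 gives

$$\mathbb P(x>64\epsilon)\le e^{C\rho-mI},\qquad\mathbb Ee^{\bar H/128}\le e^{C\rho}.\tag{9}$$

Let $\mathcal B$ be the event that each row of $F$ omits its true label and each row of $A^+$ lists its true label and one other. By (7),

$$\mathbb P(\mathcal B)\le\exp\{C\rho-(1+3\kappa)|F|I-|A^+|I/2\}.\tag{10}$$

Neither $\mathcal B$ nor the refit involves the rows of $A^-$.

**4. Cancellation.** Condition on all rows outside $A^-$, and suppose $x\le64\epsilon$. In this step $c$ and $C$ do not depend on $\Lambda$.

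Consider one tight pair. By Lemma 2, its true slices differ by less than $\Delta$ away from $\beta$. The gap assumption and Lemma 2 then give $\Delta\le\mu_{b\beta}-\mu_{a\beta}\le2\Delta$. Let $t^*$ be the midpoint of these two means, and put

$$w=\bar t-t^*,\qquad u=2q-p,\qquad y=t_q-t^*=w+\Lambda\Delta u/d.$$

Then $w^2\le Cx\Delta^2$ and $|y|\le(C\sqrt\epsilon+2\Lambda\epsilon)\Delta$. For small $\epsilon_0$, both $t_q$ and $t_{q-1}$ are within $\Delta$ of $t^*$. The number $n_0$ of columns with $z(v)=\bar z(v)=\beta$ satisfies $(\tau^{K-1}-Cx)n\le n_0\le n$.

Take a row of $A^-$ sent to $b$, so its true label is $a$. Write $\xi=\mathcal Y-\theta$. On those $n_0$ columns,

$$\mathcal Y_{iv}-t_{q-1}\le\xi_{iv}-h-y+2\Lambda\Delta/d,$$

and we apply Lemma 1(b). By Lemma 1(c), each other column with $\bar z(v)=\beta$ adds at most $CJ+4j(\mu_{a,z(v)}-\mu_{a\beta})$ to $\log\mathbb Ee^{V_i(t_{q-1})}$. By Lemma 2 these terms total at most $CxnJ$. A row sent to $a$ is treated in the same way, using $-V_i(t_q)$. By Markov's inequality, the log probability that the row satisfies (6) is at most

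$$-I\mp n_0j'(h)y+Cn\big(y^2+x\Delta^2+\Lambda\Delta^2/d\big),\tag{11}$$

with the minus sign for rows sent to $b$.

Sum (11) over $A^-\cap A_{ab}$. The linear terms add up to $-n_0j'(h)yu'$, where $u'$ is the number of these rows sent to $b$ minus the number sent to $a$. Since $|u'-u|\le|A_{ab}\setminus A^-|$, replacing $u'$ by $u$ costs at most $\kappa I|A_{ab}\setminus A^-|$ for small $\epsilon_0$. The choice (5) now gives

$$-n_0j'(h)yu\le n_0j'(h)\Big(\frac{dw^2}{2\Lambda\Delta}-\frac{\Lambda\Delta u^2}{2d}\Big)\le\frac{C\bar H}\Lambda-c\Lambda\frac{n\Delta^2u^2}d.$$

There are at most $2m$ rows, so the remainders in (11) add up to at most

$$C\epsilon\bar H+C\epsilon\Lambda^2\frac{n\Delta^2u^2}d+C\Lambda\rho.$$

Choose $\Lambda$ large and then $\epsilon_0$ small. The terms in $u^2$ then have a nonpositive sum, and the coefficient of $\bar H$, summed over all tight pairs, is at most $\kappa/128$. Hence the conditional probability that (6) holds on all of $A^-$ is at most

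$$\exp\big\{-|A^-|I+\kappa(|F|+|A^+|)I+\kappa\bar H/128+C\Lambda\rho\big\}.\tag{12}$$

**5. Conclusion.** Hölder's inequality gives

$$\mathbb E\big[\mathbf 1_{\mathcal B}\,e^{\kappa\bar H/128}\big]\le\mathbb P(\mathcal B)^{1-\kappa}\big(\mathbb Ee^{\bar H/128}\big)^\kappa.$$

We have $(1-\kappa)(1+3\kappa)-\kappa\ge1$ and $(1-\kappa)/2\ge\kappa$. By (9), (10) and (12), the fixed fit and configuration occur with probability at most

$$\exp\{-(|A^-|+|F|)I+C\rho\}+e^{C\rho-mI}.$$

Apply (8) and sum over fits and configurations. ∎

*Proof of Theorem 1.2.* Theorem 1.1 gives one inequality. For the other, take $k=1$ and $\epsilon_1<\min\{\epsilon_0,\tau/2,1-R_1\tau\}$. In each mode $l\ge2$, give cluster 2 exactly $\lceil\tau d_l\rceil$ indices. The block $\beta_0=(2,\dots,2)$ then has $n_*\sim\tau^{K-1}n$ columns. In (SG) and (BV), take

$$\mu_r=2\Delta\{(r_1-2)_++r_2+\dots+r_K\}+\Delta\mathbf 1\{r=(2,\dots,2)\}.$$

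In (EF), take $\mu_r=u+\Delta\mathbf 1\{r_1=\dots=r_K\ge2\}$, where $u$ attains $J$. Both cores satisfy the gap condition, and row clusters 1 and 2 differ only on $\beta_0$.

Fix the labels of all but $m'=\lceil\epsilon d\rceil$ rows, with at least $\tau d$ fixed rows in each cluster. Draw the remaining labels independently and uniformly from $\{1,2\}$.

At most one relabelling of an estimate makes fewer than $\tau d/2$ errors on the fixed rows. Use it if it exists, and any relabelling otherwise. If it is wrong on all $m'$ free rows, then $\ell_1\ge\epsilon$. The free labels are independent given $\mathcal Y$, and the posterior of each depends only on its own row. This event therefore has probability at least $p_*^{m'}$, where $p_*$ is the Bayes error for one row.

In (EF), $p_*=e^{-(1+o(1))n_*J}$ by Chernoff's theorem [15]: the Bayes error between two fixed laws has their Chernoff information as its exponent.

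In (SG), use Gaussian noise. In (BV), do the same except on block $\beta_0$ of clusters 1 and 2. There, let each entry equal the midpoint of the two means plus or minus $\sqrt{1+h^2}$, with the probabilities that give the required mean. Its variance is 1.

In both cases the two entry laws have densities $e^{-J\pm\lambda Z}$ with respect to a law under which $Z$ has mean 0 and variance 1. For (SG), $Z$ is normal and $\lambda=h$. For (BV), $Z$ is a random sign and $\lambda=\operatorname{arsinh}h\le h$. Jensen's inequality gives

$$p_*=\tfrac12e^{-n_*J}\,\mathbb Ee^{-\lambda|Z_1+\dots+Z_{n_*}|}\ge\tfrac12e^{-n_*J-h\sqrt{n_*}}.$$

Since $h^2\asymp J$ and $n_*J\to\infty$, (3) follows. ∎

The lemmas below keep the conventions and standing assumptions of the proof of Theorem 1.1, except that $h$ is arbitrary in Lemma 1.

**Lemma 1.** *For each $h\ge0$ there is an odd nondecreasing function $\psi_h$, with $\psi_0=0$, having the following property. For every centred noise variable $\xi$ in the class, $\log\mathbb Ee^{\psi_h(\xi-h+x)}$ is at most*

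*(a) $-j(h)$, if $x\le0$;*

*(b) $-j(h)+j'(h)x+x^2/2$, for all $x$;*

*(c) $j(h)+2j(x)$, for all $x$.*

*Proof.* In (SG), take $\psi_h(y)=hy$. The logarithm is at most $-h^2/2+hx$, which gives all three bounds.

In (BV), for $h>0$, put $s=\sqrt{1+h^2}$ and

$$Q(y)=s+\frac hsy+\frac{h^2}{2s^3}(y^2-s^2).\qquad\text{Then}\quad Q(y)Q(-y)=1+\frac{h^4}{4s^6}(y^2-s^2)^2\ge1.$$

Thus $Q>0$ and $Q(0)\ge1$. For $y\le0$ define $\psi_h(y)=\log\min\{1,\min_{[y,0]}Q\}$, and extend it as an odd function. It is nondecreasing. Clearly $e^{\psi_h}\le Q$ on $(-\infty,0]$. The same holds on $[0,\infty)$, because $1/Q(-t)\le Q(t)$ and $Q$ increases there. Therefore

$$\mathbb Ee^{\psi_h(\xi-h+x)}\le\mathbb EQ(\xi-h+x)\le\frac1s\Big(1+\frac{hx}{s^2}+\frac{h^2x^2}{2s^2}\Big).$$

This gives (b), and (a) follows by monotonicity from the case $x=0$. The bracket is at most $(1+h^2)(1+x^2)$, which gives (c). ∎

**Lemma 2.** *There is $c_0>0$ with the following property. If $H_W(\phi)\le xNJ$ and $x\le c_0$, then after permuting labels,*

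*(i) $\|\mu^\phi-\mu\|_{\max}^2\le Cx\Delta^2$;*

*(ii) at most $Cxd_l$ indices of mode $l$ are mislabelled;*

*(iii) $\sum_vj(\mu_{a,z^\phi(v)}-\mu_{a,z(v)})\le CxnJ$ for every $a$.*

*Proof.* Map each true cluster to a fitted cluster with which it shares at least $\tau^2d_l/2$ indices. This is possible because $R_l\le1/\tau$. Each true block shares at least $cN$ entries with its image, so their means differ by some $y$ with $j(y)\le CxJ$.

For small $c_0$, this forces $|y|<\Delta/4$ and then $y^2\le Cx\Delta^2$. Two clusters with the same image would violate the gap condition. So the maps are permutations, and (i) holds.

For a mislabelled index, choose a block on which its true and fitted labels have true means at least $\Delta$ apart. The correctly labelled part of that block supplies $cN/d_l$ entries with error at least $3\Delta/4$. Each contributes at least $J$ to $H_W$, which proves (ii).

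Finally, at least $cd$ rows are correctly labelled $a$. Hence $\sum_vj(\mu^\phi_{a,z^\phi(v)}-\mu_{a,z(v)})\le CxnJ$. Combining this with (i) gives (iii). ∎

**Lemma 3.** *For each fixed $W$, at most $e^{C\rho}$ fits satisfy $H_W\le64\epsilon NJ$. There is an estimator $\hat\phi_W$, using only the rows in $W$ and not depending on $\epsilon$, such that*

$$\mathbb P\big(H_W(\hat\phi_W)>t\big)\le e^{C\rho-t/64}\qquad\text{for all }t\ge0.$$

*Proof.* Let $\mathcal N(t)$ count the fits with $H_W\le t=xNJ$. Put $\omega(x)=x\log(e/x)$ for $x\le1$ and $\omega(x)=1$ otherwise. The number of possible labellings is at most $e^{C+Cd_+\omega(x)}$. This follows from Lemma 2(ii) for small $x$, and from the bound $\prod_lR_l^{d_l}$ otherwise.

If two such fits have the same labels, each coordinate difference $y$ of their cores satisfies $cNj(y)\le4t$. Thus $y^2\le(Ct/N)e^{Ct/N}$, and counting grid points gives

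$$\log\mathcal N(t)\le C\{d_+\omega(x)+\log(2+t)+t/N\}.$$

Now use $\omega(x)\le(\epsilon+x)\log(e/\epsilon)$ and $\log(2+t)\le\log d+\log(2+t/d)$. This proves the first claim. For large $C_*$ and small $\epsilon_0$, it also gives $\log\mathcal N(t)\le C\rho+t/32$ for every $t$.

For two fits, put $h_e=(|\theta^{\phi'}_e-\theta^\phi_e|-N^{-1/2})_+/2$ and $s_e=\operatorname{sign}(\theta^{\phi'}_e-\theta^\phi_e)$, where $e$ runs over the entries in the rows of $W$. Say that $\phi'$ *beats* $\phi$ if

$$\sum_e\psi_{h_e}\Big(s_e\Big(\mathcal Y_e-\frac{\theta^\phi_e+\theta^{\phi'}_e}2\Big)\Big)\ge0.$$

Of any two fits, at least one beats the other. Define

$$r(\phi)=\sup\Big\{\sum_ej(\theta^{\phi'}_e-\theta^\phi_e):\phi'\text{ beats }\phi\Big\}.$$

Let $\hat\phi_W$ be the first fit, in a fixed enumeration, with $r\le\inf r+1$.

Let $\phi^\circ$ have the true labels and the true core rounded to the grid, so that $H_W(\phi^\circ)\le1/8$. When $\phi=\phi^\circ$, each argument of $\psi_{h_e}$ has mean at most $-h_e$. Also $H_W(\phi')\le8\sum_ej(h_e)+9/4$. By Lemma 1(a), $\phi'$ beats $\phi^\circ$ with probability at most $e^{1-H_W(\phi')/8}$.

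Let $T$ be the supremum of $H_W(\phi')$ over the fits that beat $\phi^\circ$. Then

$$\mathbb P(T>t)\le\sum_{i\ge0}\mathcal N(t+i+1)e^{1-(t+i)/8}\le e^{C\rho-t/16}.$$

Moreover,

$$\sum_ej(\theta^{\hat\phi_W}_e-\theta^{\phi^\circ}_e)\le\max\{r(\hat\phi_W),r(\phi^\circ)\}\le r(\phi^\circ)+1\le2T+2.$$

Hence $H_W(\hat\phi_W)\le4T+5$, and the second claim follows. ∎

**Lemma 4.** *If the lists are computed from a fixed fit with $H_{[d]}\le64\epsilon NJ$, then (7) holds for a constant $\kappa\in(0,1/20]$.*

*Proof.* Let $z_i=a\ne b$. The argument of the summand in (4) is $s_\beta\xi_{iv}-h_\beta+x_v$, where $|x_v|=|\theta_{iv}-\tilde\mu_{a\beta}|$.

On correctly labelled columns, $x_v^2\le C\epsilon\Delta^2$. There we use Lemma 1(b) and

$$j'(h_\beta)|x_v|\le\sqrt\epsilon\,j(h_\beta)+\frac{x_v^2}{2\sqrt\epsilon}.$$

On the at most $C\epsilon n$ other columns, we use Lemma 1(c) and the bound $\sum_vj(x_v)\le C\epsilon nJ$ from Lemma 2. Together these give

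$$\log\mathbb Ee^{S_i(a,b)}\le-(1-C\sqrt\epsilon)\tau^{K-1}n\sum_\beta j(h_\beta)+C\sqrt\epsilon\,nJ.$$

A block with true gap at least $\Delta$ has $h_\beta\ge(1-C\sqrt\epsilon)h$, so the sum is at least $(1-C\sqrt\epsilon)J$. If the pair is not tight, either that block has $h_\beta>5h/4$ or another block has $h_\beta>h/4$. The sum is then at least $(1+c)J$.

For suitable $\kappa$ and small $\epsilon_0$, the logarithm is therefore at most $-(1-\kappa)I$ for tight pairs and $-(1+3\kappa)I$ for other pairs.

If $a\notin L_i$, some score $S_i(a,b)$ reaches its threshold, which is $I/4$ or $0$ respectively. If $L_i=\{a,b\}$, then $S_i(a,b)>-I/4$. Markov's inequality and a union bound over $b$ give (7). ∎

## 2 Discussion

### 2.1 Least squares model

Under Gaussian noise, the MLE is the least squares fit. Once it assigns a group of borderline rows to a cluster, it moves that cluster's mean towards them, which reinforces the assignment. Rule (5) moves the threshold in the opposite direction. The difference is visible in the exponent.

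**Proposition 2.1.** *Let $R_k=2$ and $\tau<1/\max_lR_l$. Fix $\delta$, $\sigma$ and $0<\epsilon<\min\{1/3,1-2\tau\}$. As $\min_ld_l\to\infty$, the MLE satisfies*

$$\limsup\ -\frac1N\log\sup\mathbb P(MCR_k\ge\epsilon)\le(1-\epsilon)\,\frac{\epsilon\tau^{K-1}\delta}{8\sigma^2},$$

*where the supremum is over the Gaussian models in (SG). This holds whether or not the fitted proportions are constrained to be at least $\tau$.*

*Proof.* Take $k=1$, $\sigma=1$, and $\beta_0$ as in the proof of Theorem 1.2. Let

$$\mu_r=N(r_2+\dots+r_K)+\Delta\mathbf 1\{r=(2,\dots,2)\}.$$

The first term serves only to make the other modes easy to recover. Choose $\epsilon'$ slightly above $\epsilon$, and put $p=(1-\epsilon')/2>\max\{\tau,\epsilon'\}$. Split the rows into three groups with limiting proportions $p,\epsilon',p$. The first two groups form cluster 1.

Fix $\eta\in(0,h)$, and define a Gaussian law $\mathbb Q$ by changing the means on $\beta_0$. Subtract $\epsilon'h$ in the outer groups, and add $(1-\epsilon')h+\eta$ in the middle group. Then

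$$\frac{KL(\mathbb Q\|\mathbb P)}N\to\frac{\tau^{K-1}}2\Big[(1-\epsilon')(\epsilon'h)^2+\epsilon'\big((1-\epsilon')h+\eta\big)^2\Big].\tag{13}$$

Under $\mathbb Q$, the MLE recovers the other modes with probability tending to one. Indeed, a wrong partition there leaves a residual of norm at least $N/\sqrt2-O_P(\sqrt N)$, while the true partitions leave $O_P(\sqrt N)$.

Given those modes, the projection of the noise onto block-constant tensors has norm $O_P(\sqrt d)$, uniformly over the $2^d$ row partitions. So the MLE minimizes, up to $o_P(1)$, the two-means cost of atoms at $-h,\eta,h$ with masses $p,\epsilon',p$.

An optimal fractional assignment has distinct centres and sends all mass to a nearest centre. It splits no atom, since moving a split atom to one side and recentring would lower the cost. The two remaining partitions cost $\epsilon'p(h\mp\eta)^2/(\epsilon'+p)$, so the unique optimum joins $\eta$ with $h$. By compactness, $\mathbb Q(MCR_1\ge\epsilon)\to1$.

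For any event $G$, data processing gives $\mathbb Q(G)\log(1/\mathbb P(G))\le KL(\mathbb Q\|\mathbb P)+\log2$. Apply this to $G=\{MCR_1\ge\epsilon\}$, and let $\eta\downarrow0$ and $\epsilon'\downarrow\epsilon$ in (13). ∎

### 2.2 Exponential family model

*Proof of Theorem 1.1 in (EF).* Let $\Gamma$ be the cumulant function and $\eta=(\Gamma')^{-1}$. Let $p_u$ be the density with mean $u$. For $u<u'$, put

$$C_\lambda(u,u')=-\log\int p_u^{1-\lambda}p_{u'}^\lambda,\qquad t(u,u')=\frac{\Gamma(\eta(u'))-\Gamma(\eta(u))}{\eta(u')-\eta(u)}\in(u,u').$$

Differentiating in $\lambda$ shows that the Chernoff information is

$$\max_{\lambda\in[0,1]}C_\lambda(u,u')=KL(p_t\|p_u)=KL(p_t\|p_{u'}),\qquad t=t(u,u').$$

It is strictly increasing in $u'$, by strict convexity of $\Gamma$. On $U$ it is therefore at least $J$ for gaps of at least $\Delta$. By compactness, it is at least $(1+c)J$ for gaps of at least $5\Delta/4$.

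Variances are bounded on $U$, so we use the fits from (BV). The two values of $J$ are comparable, and Lemmas 2 and 3 still apply. Project the fitted means onto $U$ before using them. The estimator needs two further changes.

*Scores.* Replace the summand in (4) by $\log(p_{\tilde\mu_{b\beta}}/p_{\tilde\mu_{a\beta}})(\mathcal Y_{iv})$. Its log moment generating function at $\lambda$ is smooth in $(\lambda,\theta_{iv},\tilde\mu_{a\beta},\tilde\mu_{b\beta})\in[0,1]\times U^3$. It equals $-C_\lambda\le0$ when $\theta_{iv}=\tilde\mu_{a\beta}$. For $z_i=a$, Lemma 2 gives

$$\log\mathbb Ee^{\lambda S_i(a,b)}\le-\tau^{K-1}n\sum_\beta C_\lambda(\tilde\mu_{a\beta},\tilde\mu_{b\beta})+C\sqrt\epsilon\,n.$$

Choose $\lambda$ to maximize the term from a block whose true gap is at least $\Delta$. That term is at least $J-C\sqrt\epsilon$. By compactness, $\lambda\in[c,1-c]$, and any other block with fitted gap above $\Delta/4$ adds at least a positive constant. So the sum is at least $(1+c)J$ for pairs that are not tight. Markov's inequality gives (7), with a possibly smaller $\kappa$.

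*Thresholds.* For a tight pair, define

$$t^*=t(\mu_{a\beta},\mu_{b\beta}),\qquad\gamma_a=\eta(t^*)-\eta(\mu_{a\beta}),\qquad\gamma_b=\eta(\mu_{b\beta})-\eta(t^*).$$

Let $\bar t,\bar\gamma_a,\bar\gamma_b$ be the same functions of the refitted means. If $\bar\mu_{a\beta}\ge\bar\mu_{b\beta}$, label $A_{ab}$ arbitrarily; this does not occur in Step 4. Replace (5) by

$$V_i(t)=\sum_{v:\bar z(v)=\beta}(\mathcal Y_{iv}-t),\qquad u=\bar\gamma_aq-\bar\gamma_b(p-q),\qquad t_q=\bar t+\Lambda\Delta u/d.$$

The threshold still increases with $q$, so (6) can be arranged. In Step 4 the barred quantities have error at most $C\sqrt x$, while $|u|\le Cm$ and $t_q-t_{q-1}\le C\Lambda/d$.

On a correctly labelled column, rows with true labels $a$ and $b$ satisfy, respectively,

$$\log\mathbb Ee^{\gamma_a(\mathcal Y_{iv}-t)}\le-J-\gamma_a(t-t^*),\qquad\log\mathbb Ee^{-\gamma_b(\mathcal Y_{iv}-t)}\le-J+\gamma_b(t-t^*).$$

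Each of the at most $Cxn$ other columns contributes at most $C$. Thus (11) holds with $\mp j'(h)$ replaced by $-\gamma_a$ and $+\gamma_b$. The linear terms sum to $-n_0yu'$, where now

$$|u'-u|\le C|A_{ab}\setminus A^-|+Cm\sqrt x.$$

The extra error is at most $Cmn|y|\sqrt x\le Cmn(y^2+x)$, which has the same form as the summed remainders in (11). The rest of Steps 4 and 5 is unchanged. ∎

For example, take Bernoulli entries with $U$ containing $(1\pm\sqrt\delta)/2$. Two laws at total variation distance $\sqrt\delta$ have Hellinger affinity at most $\sqrt{1-\delta}$. The symmetric pair attains this, with optimal $\lambda=1/2$. Hence $J=-\frac12\log(1-\delta)$.

### 2.3 Weak conditions and all error levels

Hu [1] asks which conditions the clustering bound really needs, and doubts that bounded variance suffices. With a suitable estimator it does suffice, for every $\epsilon$ and any numbers of clusters.

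**Theorem 2.2.** *Assume (SG) or (BV), with no restriction on $\delta/\sigma^2$. There is an estimator, using $R_k,\tau,\delta,\sigma$, such that for all $\epsilon\in(0,1]$,*

$$\mathbb P(MCR_k\ge\epsilon)\le3^{d_+}\exp(-\epsilon\tau^{K-1}NJ'),$$

*where $J'=\delta/(16\sigma^2)$ in (SG) and $J'=\frac12\log\big(1+\delta/(8\sigma^2)\big)$ in (BV).*

*Proof.* Take $k=1$, $\sigma=1$ and $g=\sqrt{\delta/8}$, so that $J'=j(g)$. Consider triples $(S,S',B)$, where $S$ and $S'$ are disjoint row sets of equal size and $B=B_2\times\dots\times B_K$ with $|B_l|\ge\tau d_l$. There are at most $3^{d_+}$ triples. Let $i\mapsto i'$ be the increasing bijection from $S$ to $S'$, and *flag* the triple if

$$\sum_{i\in S}\sum_{v\in B}\psi_g\Big(\frac{\mathcal Y_{i'v}-\mathcal Y_{iv}}{\sqrt2}-g\Big)\ge0.$$

Score a row partition by the largest $|S|$ among flagged triples with $S\cup S'$ inside one of its clusters. Output a partition into $R_1$ clusters with least score.

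The normalized differences are independent, and their noise stays in the class. By Lemma 1(a), each of the following has probability at most $e^{-|S||B|J'}$ for a given triple:

* $S\cup S'$ lies in one true cluster, and the triple is flagged.
* $S$ and $S'$ lie in true clusters $a$ and $b$, $B$ is a true block $\beta$ with $\mu_{b\beta}-\mu_{a\beta}\ge\Delta$, and the triple is not flagged.

Suppose neither happens for any triple with $|S|\ge\epsilon d$. Then the true partition has score below $\epsilon d$, and every partition with $MCR_1\ge\epsilon$ has score at least $\epsilon d$. A union bound finishes the proof. ∎

Taking the square root of this bound brings the prefactor below $2^{d_+}$. If $f'\le a_2$ on the interval spanned by the entries of $\mathcal C$, then $\delta\le4a_2^2\|\mathcal C\|_{\max}^2$. In that case the (SG) exponent exceeds the one in (1) by a factor of order at least $1/(\epsilon\tau^{2K-1})$.

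The exact constant in (3) concerns $\ell_k$ and $\epsilon\le\epsilon_1$. For $MCR_k$, suppose $MCR_k<\epsilon\le\tau/R_k$. Each row of the confusion matrix then has an entry of at least $\epsilon$, and each column has at most one. These entries form a permutation, so $\ell_k<R_k(R_k-1)\epsilon$. For small fixed $\epsilon$, Theorem 1.2 therefore determines the optimal $MCR_k$ exponent within a factor $R_k(R_k-1)$. Its exact value, and the exact exponent for large $\epsilon$, are not determined here.

## References

1. J. Hu. Graphic Lasso: Clustering accuracy. Note, 2021.
2. M. Wang and Y. Zeng. Multiway clustering via tensor block models. arXiv:1906.03807.
3. R. Han, Y. Luo, M. Wang and A. R. Zhang. Exact clustering in tensor block model: Statistical optimality and computational limit. arXiv:2012.09996.
4. Y. Zhou and Y. Chen. Heteroskedastic tensor clustering. arXiv:2311.02306.
5. A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. arXiv:1507.05313.
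6. C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block model. arXiv:1505.03772.
7. Z. Zhou and A. A. Amini. Optimal bipartite network clustering. arXiv:1803.06031.
8. M. Dreveton, A. Gözeten, M. Grossglauser and P. Thiran. Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.
9. B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
10. T. Ma, K. A. Verchand and R. J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447.
11. A. R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857.
12. L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.
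13. O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.
14. T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.
15. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.
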